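# Centering Properties of the Affine Scaling Method with Random, Prescribed and Unit Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** The affine scaling method is studied for linear programs having an interior feasible point and an optimal solution, with no assumption of nondegeneracy or uniqueness. Let the fractions $\lambda_i$ of the way to the boundary be independent and identically distributed on $(0,1)$, with $\mathrm E|\log(1-\lambda)|<\infty$. We prove that, almost surely, the iterates are centered and the dual estimates converge to the analytic center of the dual optimal face, for all problems and starting points, if and only if $\mathrm E\log\{|1-2\lambda|/(1-\lambda)\}<0$ or $\lambda\equiv2/3$. In particular, any fraction below $1$ may be used in any proportion below $1$ of the iterations, if the remaining, randomly placed, steps have fraction $1/2$. We also give one sequence of fractions, fixed in advance, under which the objective value converges R-superlinearly on every such problem. Finally, Dikin's original iteration with unit radius is shown either to stop at an optimal solution or to give convergent primal and dual sequences with optimal limits.

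## 1. Introduction

The affine scaling method was proposed by Dikin [1] in 1967. Tsuchiya and Tanabe [14, Theorem 6.2] proved a centering property for it in the presence of degenerate constraints. If the optimal solution is unique, the initial point is close to it, and a certain short step is used, then the iterates approach the solution along the tangent of the central trajectory, and the dual estimates converge to a dual optimal solution.

Tsuchiya and Muramatsu [13] removed the local and uniqueness assumptions for steps that cover a fixed fraction $\lambda\le2/3$ of the way to the boundary. This bound is sharp for the dual estimates (Hall and Vanderbei [4]) and for the direction of approach (Tsuchiya and Monteiro [12]). With the fractions used in practice, even the limit can be non-optimal (Mascarenhas [5], Terlaky and Tsuchiya [10]). The convergent methods with longer steps in [12] and [9] choose the step-size by examining the current iterate. For steps measured by the radius of Dikin's ellipsoid, Monteiro and Tsuchiya [6] treated every fixed radius below $1$, and Dikin and Roos [2] treated radius $1$ for homogeneous problems.

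In this paper we prove the following, for problems satisfying assumptions (i)–(iii) of §2 and for arbitrary interior starting points.

(1) Let the fractions be i.i.d. with $\mathrm E|\log(1-\lambda)|<\infty$, and put $\gamma=\mathrm E\log\{|1-2\lambda|/(1-\lambda)\}$. Almost surely, the centering property holds for all problems and starting points exactly when $\gamma<0$ or $\lambda\equiv2/3$ (Theorem 5.5). Constant fractions give back the bound $2/3$. When $\gamma<0$, the objective gap is asymptotic to a constant times $\prod(1-\lambda_i)$.

(2) Under the same moment condition, the iterates almost surely converge to an optimal solution as soon as the support of $\lambda$ meets $[0,2/3]$ (Theorem 5.2).

(3) One prescribed sequence of fractions gives the centering property and a gap of at most $\exp\{-i^2/(50\log_2^2i)\}$ for all large $i$ (Theorem 6.1). The adaptive rules of [9, 12] are faster, but this sequence uses no information about the problem or the iterates.

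(4) For any radii in $(0,1]$ with divergent sum, the iteration either stops at an optimal solution or has primal and dual limits which are optimal. In the latter case the iterates are also centered, unless the optimal face is defined by exactly two constraints and these are independent (Theorem 7.1).

For example, take $\lambda=0.999$ with probability $0.999$ and $\lambda=1/2$ otherwise. Then $\gamma=-\infty$. Thus the conclusions of the $2/3$ theorem hold, while the gap asymptotically falls by a factor of about $1000$ per iteration instead of $3$.

To our knowledge, (1)–(3) and the nonhomogeneous unit-radius case of (4) are new. The normalized slacks and their potential function come from [14] and [13]; see also [7]. The multiplier $(1-2\lambda)/(1-\lambda)$ and the Newton-like role of $\lambda=1/2$ go back to [4, 12]. Most estimates in §4 are variants of those in these papers. The additional ingredient is Lemma 4.5: whatever the step-sizes are, a slack that has become small relative to the gap is driven back. This limits the damage caused by past long steps, so that occasional runs of short steps can repair it.

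## 2. Problem

We consider the pair
$$\langle\mathrm D\rangle\quad \min\ c^tx\ \text{ s.t. }\ s(x)\equiv A^tx-b\ge0,\qquad\qquad \langle\mathrm P\rangle\quad\max\ b^ty\ \text{ s.t. }\ Ay=c,\ y\ge0,$$
where $A\in R^{n\times m}$. We assume:

(i) $s(x)>0$ for some $x$.

(ii) $\operatorname{rank}A=n$ and $c\neq0$.

(iii) $\langle\mathrm D\rangle$ has an optimal solution. Its optimal value is denoted by $f^*$.

For an interior point $x$, put
$$D=\operatorname{diag}s(x),\quad B=AD^{-2}A^t,\quad y(x)=D^{-2}A^tB^{-1}c,\quad u=Dy(x).$$
The *dual estimate* $y(x)$ minimizes $\|Dy\|$ subject to $Ay=c$, and $\|u\|^2=c^tB^{-1}c$. Norms are Euclidean and $\mathbf 1$ is the vector of ones. The largest component of $u$ is $u_{\max}$. Products and quotients of vectors are componentwise.

Let $N^*$ be the set of constraints active on the whole optimal face of $\langle\mathrm D\rangle$. Let $y^*$ be the analytic center of the optimal face of $\langle\mathrm P\rangle$, that is, the maximizer of $\prod_{j\in N^*}y_j$ on that face. A sequence $\{x^{(i)}\}$ has the *centering property* if:

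(C1) $x^{(i)}$ converges to a relative interior point of the optimal face;

(C2) $y(x^{(i)})\to y^*$;

(C3) $s_j(x^{(i)})/(c^tx^{(i)}-f^*)\to1/(|N^*|\,y_j^*)$ for every $j\in N^*$.

For a unique optimal solution, (C3) fixes the direction of approach, and (C1)–(C3) imply the conclusions of [14, Theorem 6.2].

Constants $C$ and those in $O(\cdot)$ may depend on the problem and the sequence, but not on $i$. We often drop the index $i$ and mark the next iterate by $+$.

## 3. Step-Sizes of the Affine Scaling Method

We have $u_{\max}>0$, since otherwise $-B^{-1}c$ would be a feasible ray of descent. The iteration with *fractions* $\lambda_i\in(0,1)$ is
$$x^+=x-\lambda\frac{B^{-1}c}{u_{\max}},\qquad s^+=s(\mathbf 1-v),\qquad v=\lambda\frac{u}{u_{\max}}.\tag{3.1}$$
The *radius* of the step is $\rho=\|v\|\ge\lambda$. In terms of it,
$$x^+=x-\rho\frac{B^{-1}c}{\|u\|},\qquad c^tx-c^tx^+=\rho\|u\|.\tag{3.2}$$
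Dikin's original choice is $\rho=1$. The step of [14] has radius $\mu\|u\|/(c^tx-f^*)$ with $0<\mu<1$. This radius is at most $\mu$, because the step of radius $1$ is feasible.

## 4. Basic Lemmas

In this section $\{x^{(i)}\}$ is any infinite sequence generated by (3.1) with $\sum\rho_i=\infty$.

We use a lemma of Dikin (see [15]): *for an affine subspace $V\subset R^m$, the minimizers of $\|Wp\|$ over $p\in V$ form a bounded set as $W$ ranges over the positive diagonal matrices.*

**Lemma 4.1** (cf. [11]). The estimates $y(x^{(i)})$ are bounded, and $x^{(i)}$ converges to a point $x^\infty$. With $g_i=c^t(x^{(i)}-x^\infty)>0$, we have $\|x^{(i)}-x^\infty\|=O(g_i)$.

*Proof:* Dikin's lemma bounds $y(x)$. It also bounds $A^tB^{-1}c/\|u\|^2$, which minimizes $\|D^{-1}p\|$ over $\{A^td: c^td=1\}$. Hence $\|x^+-x\|\le C(c^tx-c^tx^+)$. Sum this inequality, using (iii). ∎

Let $N$ be the set of constraints active at $x^\infty$, let $I$ be its complement, and put $k=|N|$. By (3.2), $\liminf\|u\|=0$. So $y(x^{(i)})$ has an accumulation point $(\bar y,0)$ with $A_N\bar y=c$. In particular $k\ge1$. Define
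$$z=s_N/g,\quad Z=\operatorname{diag}z,\quad\beta=u_N/g=Zy_N,$$
$$\Omega=\{z\in\operatorname{range}A_N^t:\ \bar y^tz=1,\ z>0\},\qquad\Phi(z)=-\sum_{j\in N}\log z_j .$$
Since $s_N=A_N^t(x-x^\infty)$, the sequence $z^{(i)}$ is bounded and lies in $\Omega$.

For $z\in\Omega$, let $\hat\beta(z)$ be the orthogonal projection of $Z\bar y$ onto $\mathcal L(z)=Z^{-1}\operatorname{range}A_N^t$. It is continuous in $z$. Neither $\hat\beta$ nor $\Omega$ depends on the choice of the solution $\bar y$ of $A_N\bar y=c$. Since $\mathbf 1\in\mathcal L(z)$, we have $\mathbf 1^t\hat\beta=1$.

**Lemma 4.2.** We have $\beta=O(1)$, $u_I=O(g^2)$, $y_I=O(g^2)$ and $\beta=\hat\beta(z)+O(g^2)$. Put $\theta=\lambda/\beta_{\max}$ and $\sigma=1-g^+/g$. For large $i$, we have $\beta_{\max}\ge1/(2k)$, $v_N=\theta\beta$, and
$$z^+=\frac{z(\mathbf 1-\theta\beta)}{1-\sigma},\qquad \sigma=\frac{\|v\|^2}{\theta}=\theta\{\|\beta\|^2+O(g^2)\},\qquad\sigma\ge\frac{\rho}{2k}\ge\frac\lambda{2k}.\tag{4.1}$$

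*Proof:* By minimality, $\|u\|\le\|D_N\bar y\|=O(g)$.

The vector $A_Iy_I=c-A_Ny_N$ lies in the range of $A_N$. So there is $\tilde y$ with $A_N\tilde y=c$ and $\|\tilde y-y_N\|\le C\|y_I\|$. The vector $u$ is orthogonal to $D\ker A$, and therefore
$$\|u_I\|^2=u_N^tD_N(\tilde y-y_N)\le Cg^2\|y_I\|.$$
The slacks $s_I$ are bounded away from zero, so $u_I$ and $y_I$ are $O(g^2)$.

Now $\beta\in\mathcal L(z)$ and $Z\tilde y=\beta+O(g^2)$. Projecting onto $\mathcal L(z)$ gives $\hat\beta=\beta+O(g^2)$. Thus eventually $\beta_{\max}\ge1/(2k)$ and $u_{\max}=g\beta_{\max}$. Then $v=\theta u/g$, and (4.1) follows from (3.1) and $\sigma=\rho\|u\|/g$. ∎

**Lemma 4.3.** A point $z^*\in\Omega$ satisfies $\hat\beta(z^*)=\mathbf 1/k$ if and only if it minimizes $\Phi$ on $\Omega$. If such a point exists, it is unique, (C1) holds, $N=N^*$, and $y_N^*=\mathbf 1/(kz^*)$.

*Proof:* Both conditions are equivalent to $A_N(\mathbf 1/z^*)=kc$, and $\Phi$ is strictly convex.

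The vector $(\mathbf 1/(kz^*),0)$ is then feasible for $\langle\mathrm P\rangle$ and strictly complementary to $x^\infty$. This gives (C1) and $N=N^*$. Every optimal $y$ satisfies $z^{*t}y_N=1$. The arithmetic-geometric mean inequality therefore identifies $y^*$. ∎

**Lemma 4.4.** Suppose that $z^*$ exists. Put $e=z/z^*-\mathbf 1$ and $E=\|e\|$. For large $i$,
$$\|y-y^*\|\le C(E^2+g^2),\tag{4.2}$$
$$E^+\le\frac{|1-2\lambda|E+CE^2+Cg^2}{1-\lambda},\tag{4.3}$$
$$0\le g^+/g-(1-\lambda)\le C(E+g^2).\tag{4.4}$$
In particular, $E_i\to0$ implies the centering property.

*Proof:* Since $g=y^{*t}s$ and $s^+\ge(1-\lambda)s$, we have $g^+/g\ge1-\lambda$. For $E>1/2$ the other bounds follow from the boundedness of $y$ and $z$. So let $E\le1/2$.

Take $\bar y=y_N^*$. Then $kZ\bar y=\mathbf 1+e$ and $\mathbf 1^te=0$. The space $\mathcal L(z)$ contains $2\cdot\mathbf 1-z^*/z=\mathbf 1+e+O(E^2)$. Hence
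$$k\beta=\mathbf 1+e+O(E^2+g^2).$$
Since $y_N=y_N^*\,k\beta/(\mathbf 1+e)$, this gives (4.2).

It also gives $t\equiv\theta/k=\lambda+O(E+g^2)$. By (4.1),
$$(g^+/g)(\mathbf 1+e^+)=(1-t)\mathbf 1+(1-2t)e+O(E^2+g^2).$$
Averaging the components proves (4.4). Subtracting the average gives $(g^+/g)e^+=(1-2\lambda)e+O(E^2+g^2)$, which proves (4.3). ∎

The next lemma requires neither short steps nor the optimality of $x^\infty$.

**Lemma 4.5.** Put $\alpha=1/(4k)$ and $\zeta_i=-\log(1-\lambda_i)$. There is $\tau>0$ such that $H_i=\max_{j\in N}\max\{0,\log(\tau/z_j^{(i)})\}$ satisfies, for large $i$,
$$H_{i+1}\le\max\{H_i-\alpha\lambda_i,\ \zeta_i\},\qquad g_{i+1}\le e^{-2\alpha\lambda_i}g_i.\tag{4.5}$$

*Proof:* The second inequality follows from $\sigma\ge2\alpha\lambda$.

For the first, note that $v_j=\theta z_jy_j\le C\lambda z_j$, because $y$ is bounded and $\theta\le2k\lambda$. Take $\tau=\alpha/C$. If $z_j\le\tau$, then
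$$z_j^+\ge z_j\frac{1-\alpha\lambda}{1-2\alpha\lambda}\ge z_je^{\alpha\lambda}.$$
If $z_j>\tau$, then $z_j^+\ge(1-\lambda)\tau$. ∎

**Lemma 4.6.** Let $\beta\in R^k$ and $\theta>0$ satisfy $\mathbf 1^t\beta=1$, $\theta\beta_{\max}<1$ and $\theta\|\beta\|^2<1$. Put
$$\Delta(\beta,\theta)=\sum_j\log(1-\theta\beta_j)-k\log(1-\theta\|\beta\|^2).$$
Suppose that either (a) $\theta\beta_{\max}\le2/3$, or (b) $k\ge3$ and $\theta\|\beta\|\le1$. Then $\Delta\ge0$, with equality only for $\beta=\mathbf 1/k$.

*Proof:* Part (b) is proved in the Appendix. Part (a) is essentially the inequality of [13]. To prove it, put $v=\theta\beta$ and $\sigma=\theta\|\beta\|^2$. If $\sigma>v_{\max}$, then clearly $\Delta>0$.

Otherwise $\sigma\le2/3$. Since $\sum v_j(v_j-\sigma)=0$, we have $\Delta=\sum\varphi(v_j)$, where
$$\varphi(t)=\log\frac{1-t}{1-\sigma}+\frac{t(t-\sigma)}{\sigma(1-\sigma)},\qquad\varphi'(t)=\frac{(t-\sigma)(2-\sigma-2t)}{\sigma(1-\sigma)(1-t)}.$$
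Thus $\varphi(t)>\varphi(\sigma)=0$ whenever $t\le2/3$ and $t\ne\sigma$. ∎

## 5. Properties of the Iteration with Random Step-Sizes

We begin with a deterministic statement about runs of short steps.

**Lemma 5.1.** Let $p_\nu\to\infty$, $q_\nu-p_\nu\to\infty$, $\varepsilon_\nu\to0$ and $\delta>0$. Suppose that $\delta\le\lambda_l\le2/3+\varepsilon_\nu$ for $p_\nu\le l<q_\nu$, and that $H_{p_\nu}$ is bounded. Then $z^*$ exists and $z^{(q_\nu)}\to z^*$.

*Proof:* By (4.5), $H_l\le\max\{H_{p_\nu},\log4\}$ for $p_\nu\le l\le q_\nu$ and large $\nu$. So these points $z^{(l)}$ lie in one compact subset of $\Omega$. By (4.1), $1-\sigma$ is bounded away from zero along the runs.

From any subsequence of $\nu$, extract a further one along which $z^{(q_\nu-r)}\to z^{[r]}$ for every $r\ge0$ and $\lambda_{q_\nu-r}\to\lambda^{[r]}\in[\delta,2/3]$ for every $r\ge1$. Passing to the limit in (4.1), we obtain
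$$\Phi(z^{[r]})-\Phi(z^{[r-1]})=\Delta(\hat\beta,\lambda^{[r]}/\hat\beta_{\max})\ge0,\qquad\hat\beta=\hat\beta(z^{[r]}).$$
The values $\Phi(z^{[r]})$ are bounded, so these differences tend to zero as $r\to\infty$.

By Lemma 4.6(a), every accumulation point of $z^{[r]}$ satisfies $\hat\beta=\mathbf 1/k$. Hence $z^*$ exists, and $\Phi(z^{[0]})\le\lim_r\Phi(z^{[r]})=\Phi(z^*)$. Therefore $z^{[0]}=z^*$. ∎

For the rest of this section, the $\lambda_i$ are independent with a common law $\pi$ on $(0,1)$, and
$$\omega\equiv\mathrm E[-\log(1-\lambda)]<\infty,\qquad\kappa(\lambda)=\frac{|1-2\lambda|}{1-\lambda},\qquad\gamma=\mathrm E\log\kappa(\lambda)\in[-\infty,\omega].$$

**Theorem 5.2.** With probability one, the following hold simultaneously for all problems satisfying (i)–(iii) and all interior starting points.

(a) If $\pi((0,2/3+\varepsilon])>0$ for every $\varepsilon>0$, then (C1) holds and $y^*$ is an accumulation point of the dual estimates.

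(b) If $\gamma<0$, then the centering property holds. Moreover, $g_i/\prod_{l<i}(1-\lambda_l)$ has a finite positive limit, and
$$\limsup_i\frac{\log E_i}{i}\le\max\{\gamma,-2\omega\},\qquad\limsup_i\frac{\log\|y(x^{(i)})-y^*\|}{i}\le2\max\{\gamma,-\omega\}.$$

*Proof:* Since $\kappa\ge1$ on $[2/3,1)$, the hypothesis of (b) implies that of (a).

*Step 1: properties of the sequence alone.* Extend $\{\lambda_i\}$ to an i.i.d. sequence indexed by all integers. Choose $\delta>0$ such that $\pi([\delta,2/3+1/\nu])>0$ for all $\nu$. Fix a positive integer $k$, let $\alpha=1/(4k)$, and put
$$M_p=\sup_{l<p}\Big(\zeta_l-\alpha\sum_{l<j<p}\lambda_j\Big).$$
Since $\omega<\infty$, we have $\zeta_l=o(|l|)$ almost surely. By the strong law of large numbers, $M_p$ is almost surely finite.

For $\eta>0$, put $\kappa_\eta(\lambda)=(|1-2\lambda|+\eta)/(1-\lambda)$ and $\gamma_\eta=\mathrm E\log\kappa_\eta$. Then $\gamma_\eta\downarrow\gamma$ as $\eta\downarrow0$. In case (b), fix a rational $\eta$ with $\gamma_\eta<0$. Then
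$$R_q=\sup_{j\ge q}\prod_{l=q}^{j-1}\kappa_\eta(\lambda_l)$$
is almost surely finite. When proving only (a), put $R_q=1$.

Choose $K$ such that $\{M_0\le K\}$ and $\{R_0\le K\}$ have positive probability. For given $p$ and $\nu$, the three events
$$M_p\le K,\qquad\lambda_p,\dots,\lambda_{p+\nu-1}\in[\delta,2/3+1/\nu],\qquad R_{p+\nu}\le K\tag{5.1}$$
are independent and have positive probability. By the ergodic theorem, (5.1) almost surely occurs for infinitely many $p\ge0$.

Fix a realization for which this is true for all $k$ and $\nu$. We also require the strong law for $\lambda$, for $\zeta$, and for $\log\kappa_{\eta'}$ with every rational $\eta'>0$. These countably many conditions do not involve the problem.

*Step 2: proof of (a).* Take any problem and starting point, and let $k=|N|$. Choose $p_\nu\to\infty$ satisfying (5.1), and put $q_\nu=p_\nu+\nu$. Iterating (4.5) from a large index $i_0$ gives
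$$H_p\le\max\Big\{H_{i_0}-\alpha\sum_{l=i_0}^{p-1}\lambda_l,\ M_p\Big\}.$$
So $H_{p_\nu}$ is bounded. Lemma 5.1 shows that $z^*$ exists and $E_{q_\nu}\to0$. Now (a) follows from Lemma 4.3 and (4.2).

*Step 3: proof of (b).* If $CE_l\le\eta$, then (4.3) gives $E_{l+1}\le\kappa_\eta(\lambda_l)(E_l+Cg_l^2/\eta)$. Hence, as long as $CE_l\le\eta$ for $q\le l<j$,
$$E_j\le E_q\prod_{l=q}^{j-1}\kappa_\eta(\lambda_l)+\frac C\eta\sum_{l=q}^{j-1}g_l^2\prod_{r=l}^{j-1}\kappa_\eta(\lambda_r).\tag{5.2}$$
By (4.5), $g_l=O(e^{-al})$ for some $a>0$. By the strong law, for each $\varepsilon>0$,
$$\prod_{r=l}^{j-1}\kappa_\eta(\lambda_r)\le C_\varepsilon\exp\{(\gamma_\eta+\varepsilon)(j-l)+2\varepsilon l\}\qquad(0\le l\le j).$$
The second term of (5.2) is therefore
$$O\big(j\exp[\,j\max\{\gamma_\eta+\varepsilon,\ 2\varepsilon-2a\}]\big),\tag{5.3}$$
uniformly in $q$. For small $\varepsilon$, this tends to zero exponentially.

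For $q=q_\nu$, the first term of (5.2) is at most $KE_{q_\nu}$. So for large $\nu$ both terms are below $\eta/(2C)$ for all $j\ge q_\nu$. By induction, (5.2) holds for all these $j$. Thus $E_j\to0$ exponentially, which proves the centering property.

By (4.4),
$$1\le\frac{g_{i+1}}{(1-\lambda_i)g_i}\le1+Ce^{\zeta_i}(E_i+g_i^2).$$
The last term is summable because $\zeta_i=o(i)$. This proves the statement about $g_i$, and allows any $a<\omega$ in (5.3). Since $E_i\to0$, (5.2) now holds for every smaller rational $\eta$, once $q$ is large. Letting $\eta,\varepsilon\downarrow0$ and $a\uparrow\omega$, and using (4.2), gives the two rates. ∎

For the converse we use a small problem in the spirit of [4]:
$$\min\ x_1+x_2\quad\text{s.t.}\quad x_1\ge0,\quad x_2\ge0,\quad x_1+x_2\ge0.\tag{5.4}$$
With $\phi=(x_1^2+x_2^2)/(x_1+x_2)^2$, direct calculation gives
$$B^{-1}c=\frac{(x_1^2,x_2^2)}{1+\phi},\qquad y=\frac{(1,1,\phi)}{1+\phi},\qquad x_j^+=x_j\Big(1-\lambda\frac{x_j}{x_{\max}}\Big).$$
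Here $y^*=(2/3,2/3,1/3)$. Each of (C2) and (C3) is equivalent to $w_i\to0$, where $w=1-x_{\min}/x_{\max}\in[0,1)$.

Put $h=\lambda/(1-\lambda)$, so that $\kappa=|h-1|$. Then
$$w^+=f_\lambda(w)=\frac{|\psi(w)|}{\max\{1,1+\psi(w)\}},\qquad\psi(w)=(h-1)w-hw^2.$$
The map $f_\lambda$ is continuous and finite-to-one, and $f_\lambda(0)=0$. For $\lambda\ne1/2$, put
$$d=\kappa+h/\kappa,\qquad G_\lambda(w)=\frac{\kappa w}{\min\{10,\,1+10dw\}}.$$
The function $G_\lambda$ is increasing.

**Lemma 5.3.** We have $\max_{[0,w]}f_\lambda\ge\min\{1/2,G_\lambda(w)\}$. If $h<1$ or $hw\le4\kappa/5$, the same lower bound holds for $f_\lambda(w)$ itself.

*Proof:* Put $Q=\kappa w\max\{1/5,\,1-hw/\kappa\}$. We always have $|\psi(w)|\ge\kappa w-hw^2$, and $|\psi(w)|\ge\kappa w$ if $h<1$. So $|\psi(w)|\ge Q$ under the additional hypothesis. In general, the identity $4\psi(w/2)-\psi(w)=(h-1)w$ shows that $\max\{|\psi(w/2)|,|\psi(w)|\}\ge Q$.

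Since $f_\lambda\ge|\psi|/(1+|\psi|)$, it remains to bound $Q/(1+Q)$. If $Q\ge1$, it is at least $1/2$. Otherwise $1/(1+Q)\ge\max\{1/2,1-\kappa w\}$, and so
$$Q/(1+Q)\ge\kappa w\max\{1/10,\,1-dw\}\ge G_\lambda(w).\qquad∎$$

**Lemma 5.4.** Suppose that $\gamma\ge0$ and $\pi\ne\delta_{2/3}$, where $\delta_{2/3}$ is the point mass at $2/3$. There is $\varepsilon_0\in(0,1/2)$ with the following property. Almost surely, no sequence $\{w_i\}_{i\ge i_0}$ in $(0,\varepsilon_0]$ satisfies $w_{i+1}\ge G_{\lambda_i}(w_i)$ for all $i\ge i_0$.

*Proof:* By stationarity, it suffices to treat $i_0=0$. Since $\gamma\ge0$ and $\omega<\infty$, both $\log\kappa$ and $\max\{0,\log d\}$ are integrable.

The random walk $S_l=\sum_{j<l}\log\kappa(\lambda_j)$ has nonnegative mean and is not identically zero. So its strict ascending ladder epochs $0=T_0<T_1<\cdots$ are almost surely finite [3, XII.2]. Put
$$L(t)=\log\min\{10,1+10t\},\qquad W(\varepsilon)=\sum_{l<T_1}L(\varepsilon d_le^{S_l}).$$

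By the duality lemma [3, XII.2], the measure $\sum_l\mathrm P(T_1>l,\ S_l\in\cdot)$ is the renewal measure of the weak descending ladder heights. It is carried by $(-\infty,0]$ and is uniformly bounded on unit intervals. Also, $d_l$ is independent of $S_0,\dots,S_l$. Hence
$$\mathrm EW(1)\le C\sum_{j\ge0}\mathrm EL(de^{-j})\le C'(1+\mathrm E\max\{0,\log d\})<\infty.$$
By dominated convergence, we can choose $\varepsilon_0\in(0,1/2)$ with $\mathrm EW(\varepsilon_0)<\mathrm E\min\{S_{T_1},1\}$.

Suppose that a sequence as in the statement exists. For $T_\nu\le l\le T_{\nu+1}$, we claim that
$$\log w_l\ge\log w_{T_\nu}+S_l-S_{T_\nu}-\sum_{T_\nu\le j<l}L(\varepsilon_0d_je^{S_j-S_{T_\nu}}).$$
This follows by induction on $l$. Indeed, $G_\lambda(w)=\kappa we^{-L(dw)}$ is increasing, and the exponential of the right side is at most $\varepsilon_0e^{S_l-S_{T_\nu}}$.

Thus the increments of $\log w_{T_\nu}$ are bounded below by i.i.d. copies of $S_{T_1}-W(\varepsilon_0)$, whose mean is positive. Outside a null set that does not depend on $\{w_i\}$, this forces $w_{T_\nu}\to\infty$, a contradiction. ∎

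We can now state the main theorem.

**Theorem 5.5.** Let the fractions be i.i.d. with law $\pi$ on $(0,1)$, and let $\omega<\infty$.

(a) If $\gamma<0$ or $\pi=\delta_{2/3}$, then almost surely the centering property holds for all problems satisfying (i)–(iii) and all interior starting points.

(b) In every other case, almost surely there is a starting point for (5.4), possibly depending on the realized sequence, from which both (C2) and (C3) fail.

*Proof:* For $\gamma<0$, part (a) is Theorem 5.2. For $\pi=\delta_{2/3}$ it is the theorem of [13]. It also follows from Lemma 5.1 with $q_\nu=\nu$ and $p_\nu=\lfloor\nu/2\rfloor$.

For (b), take $\varepsilon_0$ from Lemma 5.4. Note that $\pi(\{1/2\})=0$. We distinguish two cases.

*Case 1: $\pi((1/2,1/2+\eta))=0$ for some $\eta>0$.* Whenever $h>1$, we have $\kappa/h=(2\lambda-1)/\lambda\ge2\eta$ almost surely. So the second part of Lemma 5.3 applies for all $w\le\eta$.

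All but countably many $w_0$ have orbits that never reach $0$. By Lemma 5.4, each such orbit exceeds $\min\{\varepsilon_0,\eta\}$ infinitely often.

*Case 2: there is no such $\eta$.* Then there are $\varepsilon_1>0$ and a set $\Gamma$ with $\pi(\Gamma)>0$ such that, for $\lambda\in\Gamma$, the zero $(2\lambda-1)/\lambda$ of $f_\lambda$ lies in $[\varepsilon_1,\varepsilon_0]$.

Fix a time $i$ and a rational $\varepsilon\in(0,1)$. The image of $[0,\varepsilon]$ under $f_{\lambda_{j-1}}\circ\cdots\circ f_{\lambda_i}$ is an interval $[0,\bar w_j]$ with $\bar w_j>0$. By Lemmas 5.3 and 5.4, $\bar w_j>\varepsilon_0$ for infinitely many $j$.

Since $\bar w_j$ is determined by $\lambda_i,\dots,\lambda_{j-1}$, the conditional Borel–Cantelli lemma almost surely gives a $j$ with $\bar w_j>\varepsilon_0$ and $\lambda_j\in\Gamma$. For this $j$, the set $f_{\lambda_j}([\varepsilon_1,\varepsilon_0])$ contains $[0,\varepsilon']$ for some rational $\varepsilon'>0$. There are only countably many pairs $(i,\varepsilon)$, so the argument can be repeated from time $j+1$.

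We obtain times $j_1<j_2<\cdots$ for which the nested compact sets
$$\{w_0\in[0,1/2]:\ w_{j_1},\dots,w_{j_\nu}\in[\varepsilon_1,\varepsilon_0]\}$$
are nonempty. A point of their intersection has an orbit that does not tend to $0$. ∎

**Remark 5.6.** The order of the steps matters. On (5.4), start from $(2,1)$ and alternate $\lambda=1/2$ with $\lambda=20/23$. Then $w$ cycles between $1/2$ and $1/4$. The same two fractions, chosen by a fair coin, give $\gamma=-\infty$.

The critical case also occurs naturally. The uniform law on $(0,1)$ has $\gamma=0$. So it almost surely solves every problem, but does not guarantee centering.

## 6. Properties of the Iteration with a Prescribed Sequence

Put $\epsilon_\nu=\exp(-2^\nu)$. For $\nu=1,2,\dots$, let *phase* $\nu$ consist of $\nu2^\nu$ steps with $\lambda=1/2$, followed by $2^\nu$ repetitions of the pair of fractions $(1-\epsilon_\nu,\ 1/2)$.

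**Theorem 6.1.** With this sequence, the centering property holds for every problem satisfying (i)–(iii) and every interior starting point. For all $i$ beyond an index depending on the problem and the starting point,
$$c^tx^{(i)}-f^*\le\exp\{-i^2/(50\log_2^2i)\}.$$

*Proof:* Throughout, $\nu$ is large. By (4.5), $H\le2^{\nu-1}$ at the beginning of phase $\nu$. After the first $\nu2^{\nu-1}$ steps of the phase, (4.5) gives
$$H\le\log2,\qquad g=O(\exp(-\alpha\nu2^{\nu-1})).$$
From then on, $2Cg^2\le\epsilon_\nu^4/2$.

Apply Lemma 5.1 to the next $\nu2^{\nu-2}$ steps of each phase. It shows that $z^*$ exists, and that $E\le\min\{1,1/(4C)\}$ after these steps.

In this range of $E$, a step with $\lambda=1/2$ gives, by (4.3),
$$E^+\le2CE^2+\epsilon_\nu^4/2\le(E+\epsilon_\nu^4)/2.\tag{6.1}$$
So the remaining $\nu2^{\nu-2}$ initial steps produce $E\le\epsilon_\nu^3$.

Suppose that $E\le\epsilon_\nu^3$ before a pair. The long step gives $E\le2\epsilon_\nu^2$ by (4.3), and $g^+/g\le2\epsilon_\nu$ by (4.4). The following step gives $E\le8C\epsilon_\nu^4+\epsilon_\nu^4/2\le\epsilon_\nu^3$. This bound therefore persists from pair to pair. By (6.1), it also persists through the initial steps of the next phase. Hence $E_i\to0$.

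The pairs of phase $\nu$ multiply $g$ by at most $(2\epsilon_\nu)^{2^\nu}\le\exp(-4^\nu/2)$. An index $i$ in phase $\nu+1$ satisfies $2^\nu\le i\le(\nu+3)2^{\nu+2}$, so $2^\nu\ge i/(5\log_2i)$. The bound follows. ∎

## 7. Properties of Dikin's Iteration

Consider (3.2) with radii $\rho_i\in(0,1]$. If an iterate reaches the boundary, then $v$ is a coordinate vector. In that case $y\ge0$, and $y$ is complementary to $x^+$. So $x^+$ is optimal and the iteration stops.

**Theorem 7.1.** Assume (i)–(iii). Let $0<\rho_i\le1$ and $\sum\rho_i=\infty$, and suppose that the iteration does not stop. Then (C1) and (C2) hold. Property (C3) also holds, unless $N^*$ consists of exactly two constraints and these are linearly independent.

*Proof:* If $A_N$ has rank one, then $\Omega$ is a single point. This point is $z^*$, and Lemma 4.4 applies.

Suppose that $k=2$ and $A_N$ has rank two. Then $y_N\to\bar y$. If $\bar y_j\le0$, then $\beta_j\le o(1)$. Since $\sigma\ge\theta/(4k^2)$, (4.1) eventually gives $z_j^+\ge(1+\sigma/2)z_j$. But $\sum\sigma_i=\infty$ and $z$ is bounded, a contradiction. So $\bar y>0$, and $z^*=\mathbf 1/(2\bar y)$ exists. This proves (C1) and (C2).

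Now let $k\ge3$. We estimate
$$\Phi(z)-\Phi(z^+)=\sum_{j\in N}\log(1-v_j)-k\log(1-\sigma)$$
for large $i$, using a small constant $\varepsilon>0$ fixed in Case 1.

*Case 1: $\lambda>1-\varepsilon$.* One component of $v_N$ equals $\lambda$. All other components of $v$ together have norm at most $\sqrt{2(1-\lambda)}$.

Let $\xi=D^{-1}A^t(x-x^\infty)$. Then $\xi_N=\mathbf 1$, $\xi_I=O(g)$ and $u^t\xi=g$. Hence $v^t\xi=\theta$, and
$$\theta(1-\sigma)=v^t(\xi-v)\le C\sqrt{1-\lambda}.$$
Here $\theta=\lambda/\beta_{\max}$ is bounded away from zero. Therefore
$$\Phi(z)-\Phi(z^+)\ge(1-k/2)\log(1-\lambda)-C.$$
This is at least $1$ once $\varepsilon$ is small enough.

*Case 2: $\lambda\le1-\varepsilon$ and $\sigma>1-\varepsilon/2$.* The decrease is at least $k\log2>1$.

*Case 3: $\lambda\le1-\varepsilon$ and $\sigma\le1-\varepsilon/2$.* Put $\beta'=\beta/\mathbf 1^t\beta$ and $\theta'=\theta\,\mathbf 1^t\beta$. By Lemma 4.2, $\theta'$ lies between two positive multiples of $\rho$, and $\sigma=\theta'\|\beta'\|^2+O(\rho g^2)$. Consequently
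$$\Phi(z)-\Phi(z^+)=\Delta(\beta',\theta')+O(\rho g^2).$$
The pair $(\beta',\theta')$ lies in the compact set defined by
$$\mathbf 1^t\beta'=1,\quad\|\beta'\|\le C,\quad0\le\theta'\|\beta'\|\le1,\quad\theta'\beta'_{\max}\le1-\varepsilon,\quad\theta'\|\beta'\|^2\le1-\varepsilon/4.$$
The function $\Delta/\theta'$ is continuous on this set, if it is given the value $k\|\beta'\|^2-1$ at $\theta'=0$. By Lemma 4.6(b), it is nonnegative and vanishes only for $\beta'=\mathbf 1/k$.

Put $\chi_i=1$ in Cases 1 and 2, and $\chi_i=\Delta/\theta'$ in Case 3. For some $a>0$ we have shown that
$$\Phi(z^{(i)})-\Phi(z^{(i+1)})\ge a\rho_i\chi_i-C\rho_ig_i^2.$$
By (4.1), $\rho_ig_i\le2k(g_i-g_{i+1})$, so the last term is summable. Also, $\Phi(z^{(i)})$ is bounded below. Thus $\Phi(z^{(i)})$ converges and $\sum\rho_i\chi_i<\infty$.

It follows that $z^{(i)}$ stays in a compact subset of $\Omega$, and that $\chi_i\to0$ along a subsequence. Along that subsequence $\hat\beta\to\mathbf 1/k$. So $z^*$ exists and $\lim\Phi(z^{(i)})=\Phi(z^*)$. Hence $z^{(i)}\to z^*$, and Lemma 4.4 completes the proof. ∎

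**Remark 7.2.** The exception in (C3) is necessary. Delete the third constraint of (5.4), and use a fixed radius $\rho\in(2\sqrt2/3,1]$. Then $w^+/w\to\kappa(\rho/\sqrt2)>1$ as $w\to0$. So (C3) fails on every orbit that does not hit $w=0$.

The step of [14] is covered by Theorem 7.1 from every starting point. Indeed, if its radii had a finite sum, $x^\infty$ would be an interior point, where the radius is positive and continuous. This is impossible.

## 8. Conclusion

For i.i.d. fractions with a finite logarithmic moment, the bound $2/3$ is the constant case of an exact criterion on the distribution. The criterion allows arbitrarily long steps in an arbitrarily large proportion of the iterations. The same estimates give a prescribed sequence with R-superlinear convergence, and they settle the convergence of Dikin's unit step.

All these results are asymptotic, and the waiting time for a sufficiently long run of short steps can be very large. We claim no complexity bound. Nor do we characterize the distributions that guarantee optimality alone; Theorem 5.2(a) gives only a sufficient condition.

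## Reference

[1] I. I. Dikin: Iterative solution of problems of linear and quadratic programming. *Soviet Math. Doklady*, Vol. 8 (1967), pp. 674–675.

[2] I. I. Dikin and C. Roos: Convergence of the dual variables for the primal affine scaling method with unit steps in the homogeneous case. *J. Optim. Theory Appl.*, Vol. 95 (1997).

[3] W. Feller: *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

[4] L. A. Hall and R. J. Vanderbei: Two-thirds is sharp for affine scaling. *Oper. Res. Letters*, Vol. 13 (1993), pp. 197–201.

[5] W. F. Mascarenhas: The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.*, Vol. 7 (1997).

[6] R. D. C. Monteiro and T. Tsuchiya: Global convergence of the affine scaling algorithm for convex quadratic programming. *SIAM J. Optim.*, Vol. 8 (1998).

[7] R. D. C. Monteiro, T. Tsuchiya and Y. Wang: A simplified global convergence proof of the affine scaling algorithm. *Ann. Oper. Res.*, Vol. 47 (1993).

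[8] P. A. Samuelson: How deviant can you be? *J. Amer. Statist. Assoc.*, Vol. 63 (1968).

[9] R. Saigal: *Linear Programming: A Modern Integrated Analysis*. Kluwer, 1995.

[10] T. Terlaky and T. Tsuchiya: A note on Mascarenhas' counterexample about global convergence of the affine scaling algorithm. *Appl. Math. Optim.*, Vol. 40 (1999).

[11] P. Tseng and Z.-Q. Luo: On the convergence of the affine-scaling algorithm. *Math. Programming*, Vol. 56 (1992), pp. 301–319.

[12] T. Tsuchiya and R. D. C. Monteiro: Superlinear convergence of the affine scaling algorithm. *Math. Programming*, Vol. 75 (1996).

[13] T. Tsuchiya and M. Muramatsu: Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.*, Vol. 5 (1995).

[14] T. Tsuchiya and K. Tanabe: Local convergence properties of new methods in linear programming. *J. Oper. Res. Soc. Japan*, Vol. 33, No. 1 (1990).

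[15] R. J. Vanderbei and J. C. Lagarias: I. I. Dikin's convergence result for the affine-scaling algorithm. *Contemporary Mathematics*, Vol. 114 (1990).

## Appendix

Lemma 4.6(b) is the following statement, applied to $v=\theta\beta$. Inequalities of this kind underlie the homogeneous analyses in [14] and [2]. We give a direct proof.

**Lemma A.1.** Let $k\ge3$ and $v\in R^k$. Put $S=\sum v_j$ and $Q=\sum v_j^2$. Suppose that $Q\le1$ and $Q<S$, and put $\sigma=Q/S$. If the $v_j$ are not all equal, then $\prod(1-v_j)>(1-\sigma)^k$.

*Proof:* Put $\ell=k-1$. Choose $p>q$ with $p+\ell q=S$ and $p^2+\ell q^2=Q$. Cauchy's inequality, applied to the other $\ell$ components, gives $v_j\le p$ for each $j$ [8]. Also $p<1$, since $p=1$ would force $q=0$ and $S=Q$.

The third derivative of $\log(1-t)$ is negative. So for $t\le p$ this function lies above its quadratic interpolant at the nodes $q,q,p$. Summing over the $v_j$ gives
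$$\prod(1-v_j)\ge(1-p)(1-q)^\ell .$$
If $q\le0$, then $\sigma\ge p$ and we are done. So let $q>0$; then $q<\sigma<p$.

On $0\le t\le Q^{-1/2}$, consider
$$F(t)=\log(1-tp)+\ell\log(1-tq)-k\log(1-t\sigma).$$
We have $F(0)=0$ and $F'(0)=k\sigma-S>0$. Over the common denominator, the numerator of $F'$ is affine in $t$. Thus $F'$ changes sign at most once, and it suffices to prove $F(Q^{-1/2})>0$. We may therefore assume $Q=1$.

Put $d=p-q$. Then
$$1-p=\frac{\ell q^2}{1+p},\qquad S-1=\frac{\ell q(1+d)}{1+p},\qquad qS=1-pd,\qquad pS=1+\ell qd.$$
With $U=(1+p)d/(1+d)$ and $W=pU/q$, these identities give
$$\frac{1-p}{1-\sigma}=\frac{qS}{1+d}=1-U,\qquad\frac{1-q}{1-\sigma}=1+\frac W\ell .$$
Since $\ell\ge2$, we have $(1+W/\ell)^\ell\ge(1+W/2)^2$. So it is enough to show $(1-U)(1+W+W^2/4)>1$, which is equivalent to
$$(1+\ell qd)(1+W/4)>1+d.\tag{A.1}$$

This is clear if $\ell q\ge1$. Otherwise $1+\ell qd\ge\ell q(1+d)$, and hence
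$$(1+\ell qd)W/4\ge\ell p(1+p)d/4\ge p^2d.$$
The left side of (A.1) is then at least
$$1+d(\ell q+p^2)=1+d\{1+\ell q(1-q)\}>1+d.\qquad∎$$
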